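# Adjoint-Projected Flow Matching: Norm-Bounded Generators Support $m$-Dimensional Convex Decisions from $\log^2 m$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-weighted flow matching rests on the hope that a scenario generator can support good decisions long before it has learned the scenario distribution. We determine how far this hope holds for generators that use a stochastic sampler and whose drift is linear in a norm-bounded parameter. The decision problem may be any convex program in $\mathbb R^m$ whose loss is 1-Lipschitz relative to the feasible set. When the class contains the true drift and the norm bound is fixed, the minimax regret from $n$ observations is of order $\min\{1,\sqrt{1+\log m}\;n^{-1/4}\}$. The scenario dimension $d$ does not appear.

The proof bounds regret by the velocity error along the learned model's own adjoint directions. Pisier's $K$-convexity theorem then shows that these directions have logarithmic Gaussian width. For Euclidean parameter balls, we give an explicit algorithm that attains the rate up to a logarithmic factor and tolerates misspecification, given exact expectations under the model. In contrast, endpoint-weighted flow matching with Euclidean regularization can need order $\sqrt d$ observations even when $m=1$.

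## 1 Introduction

In generate-then-optimize pipelines, a conditional generator supplies scenarios in $\mathbb R^d$ and a solver turns them into a decision in $\mathbb R^m$. The two standard routes to a regret guarantee are both expensive. Learning the conditional law costs a number of samples that grows with $d$ [2]. Making no assumption on the law can cost order $m$ samples, even for a linear program over a cube [3].

Xie et al. [1] proposed a third route, Decision-Weighted Flow Matching (DW-FM), which gives more weight to training endpoints where the downstream loss is sensitive. Their analysis yields regret $O(n^{-1/4})$. It assumes that the learned path is dominated by the training path, and its statistical term is that of the full $d$-dimensional regression. It therefore leaves the motivating question open: *how little data does a generator need in order to make good decisions, and which training loss gets by with so little?*

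We answer this for norm-bounded drift classes. At fixed norm, and with the true drift in the class, order $(1+\log m)^2/\varepsilon^4$ observations are necessary and sufficient for small regret $\varepsilon$ in the worst case. Neither dimension enters polynomially.

Two observations lead to this answer. First, the loss should be transported backward through the *learned* sampler. Regret is then controlled by an error measured on the training path, in directions that the learner can compute. Second, the set of these directions is small. It may span $m$ dimensions, but its Gaussian width is $O(\log m)$, so it picks up very little regression noise.

Our contributions are the following. The first four concern convex losses with normalized subgradients and the stochastic sampler.

- We bound the regret of any bounded Lipschitz drift by its error along its own adjoint directions, with absolute constants and no overlap condition (Theorem 5.1).
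- We show that these directions have Gaussian width $O(\log m)$ for every feasible set, with a constant depending only on the time and the size of the drift (Theorem 5.2).
- We introduce **Adjoint-Projected Flow Matching** (AP-FM). For a Euclidean ball of radius $B$ in $\mathbb R^N$ with approximation error at most $\kappa$, its regret is $O\big(B\sqrt{1+\log m}\,(\log(3Nn)/n)^{1/4}+\sqrt\kappa\big)$ (Theorem 5.3).
- For classes containing the true drift, we remove the factor $\log(3Nn)$ by an exhaustive search that also covers non-Euclidean norms. We prove a lower bound that matches in $m$ and $n$ (Theorems 5.4 and 5.5).
- We give an instance with $m=1$ on which every choice of endpoint weights and Euclidean regularization needs order $\sqrt d$ observations (Theorem 6.1).

## 2 Related Work

**Decision-Focused Generative Learning.** Training predictors through their decisions goes back to [4, 5], and generative versions appear in [6, 7, 8]. The closest work is [1], from which we take the problem and the idea of transporting the loss by an adjoint equation. Hong, Huang and Li [2] bound the regret of generate-then-optimize by the error in learning the conditional law. Our bounds hold at sample sizes where that law cannot be learned in total variation.

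**Error Propagation and Value-Aware Losses.** Statistical guarantees for flow matching [9, 10] usually convert the full velocity error into a distributional distance; see [11] for the conditional case. For deterministic samplers, small training error alone need not control a downstream reward [12]. In reinforcement learning, model errors have been measured through value functions [13], along value gradients [14], and through the learned model's own value function [15]. Backward equations driven by a learned score are used in [16]. Theorem 5.1 combines this viewpoint with the logarithmic transform behind the Boué–Dupuis formula [17].

**Geometry of Normed Spaces.** The width bound uses Pisier's estimate of the $K$-convexity constant [18]. The lower bound adapts Bourgain's example showing that this estimate is sharp [19]. A related phenomenon is that a quantized Gaussian sample carries little Fisher information [20]. Our relabeling step uses the comparison of linear normal experiments [21] and the Gaussian completion of a martingale [22]. Enumerating the runs of an online learner follows [23]. To our knowledge, these tools have not been connected to the regret of generative models before.

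## 3 Problem Formulation

We observe i.i.d. copies of a context and a scenario, $(X,S)$, with $S\in\mathbb R^d$. Let $q_x^\star$ be the law of $S$ given $X=x$, and let $R_x(z;q)=\mathbb E_{S\sim q}\,\ell_x(z,S)$. A generator with drift $v$ produces a law $q_{v,x}$, and the solver returns a minimizer $z_v(x)$ of $R_x(\cdot\,;q_{v,x})$ over $\mathcal Z$. Its regret is

$$\mathrm{Reg}_x(v)=R_x(z_v(x);q_x^\star)-\min_{z\in\mathcal Z}R_x(z;q_x^\star).$$

Expected regret averages over the training data, the learner's randomness and a fresh context.

**Assumption 3.1 (Convex decisions).** The set $\mathcal Z\subset\mathbb R^m$ is compact and convex. For each $x$, the loss is bounded and measurable on $U\times\mathbb R^d$ and convex in $z\in U$, where $U\supset\mathcal Z$ is open and convex. Every subgradient $p$ in $z$ at a point of $\mathcal Z$ satisfies

$$\|p\|_{\mathcal Z}:=\sup_{z,z'\in\mathcal Z}\langle p,z-z'\rangle\le1 .$$

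Under this normalization, regret is at most one. Linear costs bounded by $1/2$ on a polytope qualify. So does the long-only mean–CVaR portfolio problem with clipped returns, after a rescaling that does not depend on the number of assets.

No continuity in $s$ is required. One may therefore first map the scenarios into the latent space of any fixed invertible flow.

By the interchange of subdifferential and expectation [24, Ch. 7], the plug-in decision has a measurable subgradient selection $\psi_{v,x}(s)\in\partial_z\ell_x(z_v(x),s)$ with

$$\big\langle \mathbb E_{q_{v,x}}\psi_{v,x},\,z_v(x)-z\big\rangle\le0\qquad\text{for all }z\in\mathcal Z.\tag{1}$$

For a differentiable loss, $\psi_{v,x}$ is the gradient. We take all selections to be measurable in their parameters.

Throughout, $|\cdot|$ is the Euclidean norm, $\xi$ is a standard Gaussian vector, and $c,C$ are positive absolute constants. For a compact set $A$, write $h_A(e)=\max_{a\in A}\langle a,e\rangle$ and $\mathrm w(A)=\mathbb E\,h_A(\xi)$. Finally,

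$$\omega:=1+\log m .$$

## 4 Adjoint-Projected Flow Matching

### 4.1 Flow Matching with a Stochastic Sampler

Join the origin to each scenario by the path $S_t=tS+\beta_t$, where $\beta$ is an independent standard Brownian bridge. At a fixed time, $S_t$ has the law of $tS+\sqrt{t(1-t)}\,\xi$. This is the linear interpolation of [1] with a Gaussian base, up to a change of time and scale. The regression target is

$$u(t,s,x)=\mathbb E\Big[\frac{S-S_t}{1-t}\,\Big|\,S_t=s,\ X=x\Big].$$

We write $Y=(T,S_T,X)$ for the regression input, with $T$ uniform on $[0,1]$.

We assume throughout that $\mathbb E\,\mathrm{KL}(q_X^\star\,\|\,\mathcal N(0,I))<\infty$. By Föllmer's representation [25], the path then satisfies

$$dS_t=u(t,S_t,X)\,dt+dW_t,\qquad \mathbb E|u(Y)|^2=2\,\mathbb E\,\mathrm{KL}(q_X^\star\,\|\,\mathcal N(0,I)),\tag{2}$$

where $W$ is a Brownian motion for the filtration generated by $X$ and the path.

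A drift $v$ is *admissible* if it is bounded, measurable, and Lipschitz in $(t,s)$ for each $x$. Its generator runs (2) from the origin with $v$ in place of $u$, and $q_{v,x}$ is the law at time one. The Lipschitz constant enters none of our bounds.

**Assumption 4.1 (Norm-bounded class).** The drifts are admissible and have the form $v_\theta=\Phi\theta$, where $\Phi(t,s,x)\in\mathbb R^{d\times N}$ is known and $\theta$ ranges over a compact convex set $\Theta\ni0$. There is a norm with $|\Phi\theta|\le\|\theta\|$ for all $\theta\in\mathbb R^N$. There is also a continuous function $\Omega$ on $\Theta$, 1-strongly convex in this norm, with $0=\Omega(0)\le\Omega\le B^2/2$ for some $B\ge1$.

These conditions imply $|v_\theta|\le B$. The *Euclidean case* is $\|\Phi\|_{\mathrm{op}}\le1$ and $\Theta=\{|\theta|\le B\}$. It covers kernel models with any finite number of features, including linearized networks.

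Another example is a two-layer network $\sum_{j\le M}\theta_j\varphi_j$ with hidden units $|\varphi_j|\le1$ drawn from a dictionary and output weights satisfying $\sum_j|\theta_j|\le1$. Here $B=O(\sqrt{1+\log M})$, independently of $d$ [26].

### 4.2 From the Learned Adjoint to a Training Loss

Fix $v$ and $x$. For bounded measurable $f$, let $\phi_f(t,s)$ be the expectation of $f$ at the output of the learned sampler started from $(t,s)$. It solves

$$\partial_t\phi_f+\langle v,\nabla\phi_f\rangle+\tfrac12\Delta\phi_f=0,\qquad \phi_f(1,\cdot)=f.\tag{3}$$

The function $f_z(s)=\langle\psi_{v,x}(s),z_v(x)-z\rangle$ bounds the gain from switching to decision $z$ in scenario $s$.

**Definition 4.2 (Adjoint body).** The adjoint body of $v$ at $(t,s,x)$, for $t<1$, is

$$A_v(t,s,x)=\{\nabla\phi_{f_z}(t,s):z\in\mathcal Z\}\subset\mathbb R^d .$$

This is an affine image of $\mathcal Z$ and contains the origin. It depends only on the model and the loss, so no reference decision is needed.

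For a compact convex set $D\ni0$, define

$$H_D(e)=\max_{g\in D}\big\{\langle g,e\rangle-\tfrac12|g|^2\big\}.$$

The maximizer is the Euclidean projection $\mathrm{Proj}_D(e)$. With $D=\mathbb R^d$ the formula gives the usual squared loss. We use $D=2\gamma A_v$, where $\gamma$ is of the order of the target regret.

### 4.3 The Algorithm and the Plug-in Decision

AP-FM applies in the Euclidean case and uses three samples of size $n$, with one path per observation. It first trades many noisy labels for a few accurate ones, and then fits those labels in the loss above. Parameter values are given in Theorem 5.3.

1. **Pilot fit.** Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be the averages of $\int_0^1\Phi^\top\Phi\,dt$ over the first two samples. Let $\widehat\mu$ be the average of the Itô integrals $\int_0^1\Phi^\top dS_t$ over the second. With $P=(\widehat\Sigma_1+\lambda I)^{-1}$, the pilot $P\widehat\mu$ is an unweighted ridge estimate.

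2. **Relabeling.** Draw inputs $Y_1,\dots,Y_K$ from distinct observations of the third sample. Stack the matrices $\Phi_k=\Phi(Y_k)$ into $G$, and set
$$(y_1,\dots,y_K)=GP\widehat\mu+\zeta,\qquad \zeta\sim\mathcal N(0,\,2\sigma^2I-\Gamma),\qquad \Gamma=\tfrac1n\,GP\widehat\Sigma_2PG^\top.$$
The added noise decorrelates the label errors. Generate it by block Cholesky factorization, so that the first $k$ labels use only the first $k$ inputs. If the factorization fails, set the remaining noise blocks to zero.

3. **Projected updates.** Starting from $\theta_1=0$, compute
$$D_k=2\gamma A_{v_{\theta_k}}(Y_k),\qquad g_k=\mathrm{Proj}_{D_k}(y_k-\Phi_k\theta_k),\qquad \theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\tfrac12\Phi_k^\top g_k\big).$$

The output $\widehat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_K$. At test time, the solver is applied to this one generator. Each update takes one solver call, one evaluation of the adjoint body and one convex quadratic program over $\mathcal Z$.

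## 5 Theoretical Analysis

Assumption 3.1 is in force throughout. Proofs are in Appendix A.

### 5.1 Pathwise Regret Control without Overlap

**Theorem 5.1.** For every admissible $v$, almost every $x$ and every $\gamma\in(0,\frac12]$,

$$\gamma\,\mathrm{Reg}_x(v)\le\gamma^2+\mathbb E\big[H_{2\gamma A_v(Y)}\big(u(Y)-v(Y)\big)\,\big|\,X=x\big].$$

In particular, if $\Pi_v$ is the orthogonal projection onto the span of $A_v$, which has rank at most $m$, then

$$\mathrm{Reg}_x(v)^2\le2\,\mathbb E\big[\,|\Pi_v(u-v)|^2(Y)\,\big|\,X=x\big].$$

The expectation is over the training path, and errors orthogonal to the adjoint body may be arbitrarily large. The loss vanishes at $v=u$, so there is no tilting bias.

The adjoint of the true drift cannot be substituted. Take $q^\star=\mathcal N(0,I_2)$, $\mathcal Z=[0,1]$ and $\ell(z,s)=z(\frac34-\mathbf 1\{s_1>0\})$. Then $u=0$ and all true adjoint gradients lie on the first axis. Let $v=(4\chi(s_2-\sqrt b),\,b)$, where $\chi$ clips to $[0,1]$. As $b\to\infty$, the training error on the first axis tends to zero. Yet the first generated coordinate tends to $\mathcal N(4,1)$, and the regret is $1/4$.

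### 5.2 The Width of the Adjoint Body

**Theorem 5.2.** If $v$ is admissible and $|v|\le B$, then for all $t<1$, $s$ and $x$,

$$\mathrm w\big(A_v(t,s,x)\big)\le C\,\omega\,L_t,\qquad L_t:=(1-t)^{-1/2}+4\pi B.$$

For comparison, the unit ball of an $m$-dimensional subspace has width about $\sqrt m$, and that of $\mathbb R^d$ has width about $\sqrt d$. Note that $\bar L:=\int_0^1L_t\,dt\le15B$ when $B\ge1$.

### 5.3 Finite-Sample Regret for AP-FM

**Theorem 5.3.** Suppose Assumption 4.1 holds in the Euclidean case, and let $\kappa$ be a known upper bound on $\min_{\theta\in\Theta}\mathbb E|u(Y)-v_\theta(Y)|^2$. Put $\Lambda=\log(3Nn)$ and

$$\lambda=\omega\sqrt{\Lambda/n},\qquad K=\lceil16\Lambda/\lambda\rceil,\qquad \sigma^2=16K/n,\qquad \gamma=\sqrt{\kappa+B^2\lambda}.$$

Run AP-FM if $\gamma\le1/5$, and return $\widehat\theta=0$ otherwise. Then

$$\mathbb E\,\mathrm{Reg}_X(v_{\widehat\theta})\le C\Big[B\sqrt{1+\log m}\,\Big(\frac{\log(3Nn)}{n}\Big)^{1/4}+\sqrt\kappa\Big].$$

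The algorithm makes only $O(\sqrt{n\log(3Nn)})$ solver calls. Its pilot needs no information about the loss beyond the value of $m$ used for tuning.

### 5.4 The Minimax Rate

**Theorem 5.4.** Suppose Assumption 4.1 holds, for any norm, and $u=v_{\theta^\circ}$ for some $\theta^\circ\in\Theta$. There is a learner that uses $n$ observations and returns $\widehat\theta\in\Theta$ with

$$\mathbb E\,\mathrm{Reg}_X(v_{\widehat\theta})\le C\,B\sqrt{1+\log m}\;n^{-1/4}.$$

**Theorem 5.5.** For all $m,n\ge1$ and $B\ge1$, there are a linear loss on a polytope in $\mathbb R^m$ satisfying Assumption 3.1, and a Euclidean class of radius $B$, with the following property. For every rule that maps $n$ observations and a context to a decision, some law whose drift lies in the class gives expected regret at least

$$c\,\min\big\{1,\ \sqrt B\,\sqrt{1+\log m}\;n^{-1/4}\big\}.$$

For fixed $B$ and small $\varepsilon$, the worst-case sample complexity is therefore $\Theta\big((1+\log m)^2/\varepsilon^4\big)$. The lower bound also applies to end-to-end methods and to methods that use no generator.

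## 6 Comparison with Endpoint Weighting

We compare the two approaches analytically on the location family $\mathcal N(\theta,I_d)$. It is the Euclidean class with $\Phi=I$. The deterministic flow-matching sampler generates the same family, so the comparison isolates the training method.

**Theorem 6.1.** Let $q^\star=\mathcal N(2e_1,I_d)$ and $1\le n\le\sqrt{d-1}/5000$. There is a loss satisfying Assumption 3.1 with $m=1$ for which the following holds. Fit the flow-matching fields of the location family by endpoint-weighted least squares, using one interpolation draw per observation or the exact average over draws. Allow any nonnegative data-dependent weights that are not all zero, and any ridge penalty or centered Euclidean norm constraint. Then the expected regret is at least $1/10$.

On this instance, AP-FM has regret $O((\log(3dn)/n)^{1/4})$. The sample size needed for small constant regret thus falls from at least order $\sqrt d$ to order $\log d$. A scalar weight rescales signal and noise together, whereas the projection discards noise that cannot affect the decision.

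## 7 Conclusion

For norm-bounded stochastic generators and convex decisions, a regret-aligned regression loss exists and can reduce the data requirement exponentially in the dimension. The loss is directional, and its directions come from the model being trained. At fixed norm and under correct specification, the remaining worst-case cost is $\log^2m$, the square of the largest $K$-convexity constant in dimension $m$.

## A Technical Proofs

We use the following published results.

**(F1) Parabolic regularity [27, Ch. 1].** For admissible $v$ and bounded measurable $f$, the function $\phi_f$ is $C^{1,2}$ on $[0,1)\times\mathbb R^d$, solves (3), and satisfies $\sup_{t<1}\sqrt{1-t}\,\|\nabla\phi_f(t,\cdot)\|_\infty<\infty$.

**(F2) $K$-convexity [18, Ch. 2].** For any seminorm on $\mathbb R^m$, any $d$, any bounded measurable $F:\mathbb R^d\to\mathbb R^m$, and independent standard Gaussians $\xi,\xi'$,

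$$\mathbb E_{\xi'}\big\|\mathbb E_\xi[F(\xi)\langle\xi,\xi'\rangle]\big\|\le C(1+\log m)\,\big(\mathbb E\|F(\xi)\|^2\big)^{1/2}.$$

**(F3) Majorizing measures, convex-hull form [28, Ch. 2].** A compact set $A\ni0$ lies in the closed convex hull of $0$ and a sequence $(b_l)_{l\ge1}$ with $|b_l|\sqrt{\log(l+2)}\le C\,\mathrm w(A)$.

**(F4) Transport inequality [29].** For $\nu_0=\mathcal N(a,\tau^2I)$ and any law $\nu$, we have $W_2^2(\nu,\nu_0)\le2\tau^2\,\mathrm{KL}(\nu\|\nu_0)$.

**(F5) Matrix Chernoff bounds [30].** Let $Q$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. If $\mathbb EQ\succeq aI$, then $\mathbb P(\lambda_{\min}(Q)\le a/2)\le Ne^{-a/(8R)}$. If $\mathbb EQ\preceq aI$, then $\mathbb P(\lambda_{\max}(Q)\ge2a)\le Ne^{-a/(3R)}$.

### A.1 Proof of Theorem 5.1

Condition on $X=x$. Let $z^\star$ minimize the true risk, and put $f=f_{z^\star}$. Assumption 3.1, convexity and (1) give

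$$|f|\le1,\qquad \mathrm{Reg}_x(v)\le\mathbb E_{q_x^\star}f,\qquad \phi_f(0,0)=\mathbb E_{q_{v,x}}f\le0 .$$

Let $V=\log(1+\gamma\phi_f)$, so that $V(0,0)\le0$. By (3),

$$\partial_tV+\langle v,\nabla V\rangle+\tfrac12\Delta V=-\tfrac12|\nabla V|^2 .$$

The gradient $\nabla V$ is $\nabla\phi_f$ multiplied by $\gamma/(1+\gamma\phi_f)\in(0,2\gamma]$. Since $A_v$ is convex and contains $0$, we have $\nabla V\in2\gamma A_v$.

Apply Itô's formula along the training path (2) up to a time $t'<1$. The gradient is bounded there by (F1), so

$$\mathbb EV(t',S_{t'})-V(0,0)=\mathbb E\int_0^{t'}\Big(\langle\nabla V,u-v\rangle-\tfrac12|\nabla V|^2\Big)dt\le\mathbb E\int_0^1H_{2\gamma A_v}(u-v)\,dt,$$

where we used $H\ge0$.

Under the learned path law, $\phi_f(t',S_{t'})\to f(S_1)$ almost surely by martingale convergence. That law is equivalent to Wiener measure because $v$ is bounded. The training path law is absolutely continuous with respect to Wiener measure, so the convergence holds along training paths too.

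Bounded convergence and the inequality $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$ now give

$$\lim_{t'\uparrow1}\mathbb EV(t',S_{t'})=\mathbb E_{q_x^\star}\log(1+\gamma f)\ge\gamma\,\mathrm{Reg}_x(v)-\gamma^2 .$$

This proves the first claim. For the second, use $H_{2\gamma A_v}(e)\le\frac12|\Pi_ve|^2$ and take $\gamma=\mathrm{Reg}_x(v)/2$ when the regret is positive. $\square$

### A.2 Proof of Theorem 5.2

We first show that an adjoint gradient is the first Hermite coefficient of a bounded function.

**Lemma A.1.** Fix $t<1$, $s$ and $x$. There is a linear map $\mathcal T$ on bounded measurable functions on $\mathbb R^d$ such that

$$\nabla\phi_f(t,s)=\mathbb E[\mathcal Tf(\xi)\,\xi],\qquad \|\mathcal Tf\|_\infty\le L_t\|f\|_\infty .$$

*Proof.* Let $\|f\|_\infty\le1$, and write $\phi_r=\phi_f(r,\cdot)$. Put $\tau=\min\{1-t,(2\pi B)^{-2}\}$ and $t'=t+\tau$. The heat semigroup $\mathsf P_ag(s)=\mathbb E\,g(s+\sqrt a\,\xi)$ satisfies

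$$\nabla\mathsf P_ag(s)=a^{-1/2}\,\mathbb E[g(s+\sqrt a\,\xi)\,\xi],\qquad |\nabla\mathsf P_ag|\le a^{-1/2}\|g\|_\infty .$$

Duhamel's formula for (3) gives, for $r\in[t,t')$,

$$\nabla\phi_r=\nabla\mathsf P_{t'-r}\phi_{t'}+\int_r^{t'}\nabla\mathsf P_{\rho-r}\langle v_\rho,\nabla\phi_\rho\rangle\,d\rho.\tag{4}$$

The number $M=\sup_{t\le r<t'}\sqrt{t'-r}\,\|\nabla\phi_r\|_\infty$ is finite by (F1). Since $\int_r^{t'}(\rho-r)^{-1/2}(t'-\rho)^{-1/2}d\rho=\pi$, formula (4) yields $M\le1+\pi B\sqrt\tau\,M\le1+M/2$. Hence $M\le2$.

Define

$$\mathcal Tf(\xi)=\frac{\phi_{t'}(s+\sqrt\tau\,\xi)}{\sqrt\tau}+\int_t^{t'}\frac{\langle v_\rho,\nabla\phi_\rho\rangle(s+\sqrt{\rho-t}\,\xi)}{\sqrt{\rho-t}}\,d\rho .$$

This is linear in $f$ and bounded by $\tau^{-1/2}+2\pi B\le L_t$. The representation follows from (4) at $r=t$ and Fubini's theorem. $\square$

Apply $\mathcal T$ to each coordinate of $\psi_{v,x}$, and call the result $F$. By linearity,

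$$\langle F(\xi),z-z'\rangle=\mathcal T\big[\langle\psi_{v,x},z-z'\rangle\big](\xi)\le L_t\qquad(z,z'\in\mathcal Z).$$

Thus $\|F(\xi)\|_{\mathcal Z}\le L_t$ everywhere. Also, for every $\xi'$,

$$h_{A_v}(\xi')=\max_{z\in\mathcal Z}\big\langle\mathbb E_\xi[F(\xi)\langle\xi,\xi'\rangle],\,z_v(x)-z\big\rangle\le\big\|\mathbb E_\xi[F(\xi)\langle\xi,\xi'\rangle]\big\|_{\mathcal Z}.$$

Take expectations and apply (F2). $\square$

### A.3 Proof of Theorem 5.3

It suffices to show that the expected regret is at most $C\gamma$. We may assume $\gamma\le1/5$, so that $\lambda\le1/25$ and $\kappa\le1$. The parameter choices give

$$K\le\frac{17n\lambda}{\omega^2}\le n,\qquad \sigma\omega\le17\sqrt\lambda,\qquad \max\Big\{\frac1K,\frac1{n\lambda}\Big\}\le\lambda.\tag{5}$$

Choose $\theta^\circ\in\Theta$ such that $\rho=u-\Phi\theta^\circ$ has $\mathbb E|\rho(Y)|^2\le\kappa$. Write $\rho_k=\rho(Y_k)$ and $e_k=u(Y_k)-\Phi_k\theta_k$.

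**Step 1: a deterministic bound.** We claim that for any decomposition $y_k=\Phi_k\theta^\circ+r_k+\eta_k$ of the labels,

$$\sum_kH_{D_k}(e_k)\le2B^2+\sum_k\Big(2|r_k|^2+|r_k-\rho_k|^2+2h_{D_k}(\eta_k)+h_{D_k}(-\eta_k)\Big).\tag{6}$$

Expanding $|\theta_{k+1}-\theta^\circ|^2$ and summing gives

$$\sum_k\Big(\langle g_k,\Phi_k(\theta^\circ-\theta_k)\rangle-\tfrac14|g_k|^2\Big)\le B^2.\tag{7}$$

The vector $g_k$ attains $H_{D_k}(y_k-\Phi_k\theta_k)$, and $\langle g_k,r_k\rangle\le\frac14|g_k|^2+|r_k|^2$. Therefore

$$H_{D_k}(y_k-\Phi_k\theta_k)\le\langle g_k,\Phi_k(\theta^\circ-\theta_k)\rangle-\tfrac14|g_k|^2+|r_k|^2+h_{D_k}(\eta_k).$$

Now let $g$ attain $H_{D_k}(e_k)$. Since $y_k-\Phi_k\theta_k=e_k+(r_k-\rho_k)+\eta_k$, testing with $g/2\in D_k$ gives

$$\begin{aligned}H_{D_k}(y_k-\Phi_k\theta_k)&\ge\tfrac12H_{D_k}(e_k)+\tfrac18|g|^2+\tfrac12\langle g,r_k-\rho_k\rangle+\tfrac12\langle g,\eta_k\rangle\\&\ge\tfrac12\big(H_{D_k}(e_k)-|r_k-\rho_k|^2-h_{D_k}(-\eta_k)\big).\end{aligned}$$

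The last two displays and (7) prove (6).

**Step 2: the good event.** Let $\Sigma=\mathbb E\,\Phi(Y)^\top\Phi(Y)$ and $\Sigma_\lambda=\Sigma+\lambda I$. Define

$$\mathcal E_1=\{P^{-1}\succeq\tfrac12\Sigma_\lambda,\ \ G^\top G\preceq2K\Sigma_\lambda\},\qquad \mathcal E=\mathcal E_1\cap\{\widehat\Sigma_2\preceq2\Sigma_\lambda\}.$$

Conjugate by $\Sigma_\lambda^{-1/2}$ and apply (F5), with $R=2/\lambda$ for the lower bound and $R=1/\lambda$ for the two upper bounds. This gives $\mathbb P(\mathcal E^c)\le3Ne^{-K\lambda/16}\le1/n$.

On $\mathcal E_1$ we have $G^\top G\preceq4KP^{-1}$, so

$$GPG^\top\preceq4KI,\qquad |GPp|^2\le4K\,p^\top Pp\le4K|p|^2/\lambda\quad\text{for all }p.\tag{8}$$

On $\mathcal E$ we also have $\widehat\Sigma_2\preceq4P^{-1}$. Hence $\Gamma\preceq\sigma^2I$, and the factorization succeeds.

**Step 3: the label noise is close to white.** Condition on the first and third samples, including their paths and times, and suppose $\mathcal E_1$ holds. Let $\bar\mu$ be the average of $\int\Phi^\top u\,dt$ over the second sample, and let $\mu=\mathbb E\bar\mu$. By (2),

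$$GP\widehat\mu=GP\bar\mu+M_1,\qquad M_t=\frac1n\sum_iGP\int_0^t\Phi^\top dW^i .$$

The martingale $M$ has quadratic variation $\Gamma$ at time one. Stop it when the operator norm of its quadratic variation first exceeds $\sigma^2$. Call the terminal value $M'$ and its quadratic variation $\Gamma'\preceq\sigma^2I$. With fresh standard Gaussians $\xi',\xi''$, set

$$Q=M'+(\sigma^2I-\Gamma')^{1/2}\xi',\qquad y'=GP\bar\mu+Q+\sigma\xi''.$$

On $\mathcal E$, the labels $y$ and $y'$ have the same conditional law given all paths and times.

The exponential martingale identity $\mathbb E\exp(\mathrm i\langle p,M'\rangle+\frac12p^\top\Gamma'p)=1$ shows that $Q\sim\mathcal N(0,\sigma^2I)$. Compare $y'$ with $GP\mu+Q+\sigma\xi''$. By joint convexity of relative entropy and (8),

$$\mathrm{KL}\big(\mathrm{law}(y')\,\|\,\mathcal N(GP\mu,2\sigma^2I)\big)\le\frac{\mathbb E|GP(\bar\mu-\mu)|^2}{2\sigma^2}\le\frac{8KB^2}{\sigma^2n\lambda}.$$

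Here we used $\mathbb E|\bar\mu-\mu|^2\le\mathbb E|u(Y)|^2/n\le4B^2/n$.

Apply (F4) to the law of each $y_k'$ given the earlier labels, and sum using the chain rule for relative entropy. On an extended probability space this gives vectors $\xi_k$, each standard Gaussian conditionally on $y'_1,\dots,y'_{k-1}$, with

$$\frac1K\sum_k\mathbb E\big|y_k'-\Phi_kP\mu-\sqrt2\,\sigma\xi_k\big|^2\le\frac{32B^2}{n\lambda}.\tag{9}$$

**Step 4: the bias.** We have $P\mu-\theta^\circ=P(p_1+p_2-\lambda\theta^\circ)$, where $p_1=\mathbb E\,\Phi(Y)^\top\rho(Y)$ and $p_2=(\Sigma-\widehat\Sigma_1)\theta^\circ$. Cauchy–Schwarz gives $p_1^\top\Sigma_\lambda^{-1}p_1\le\kappa$, and independence gives $\mathbb E|p_2|^2\le B^2/n$. By (8),

$$\frac1K\,\mathbb E\big[\mathbf 1_{\mathcal E_1}|G(P\mu-\theta^\circ)|^2\big]\le12\Big(2\kappa+\frac{B^2}{n\lambda}+\lambda B^2\Big).\tag{10}$$

**Step 5: conclusion.** Run the updates on $y'$, and apply (6) with $\eta_k=\sqrt2\,\sigma\xi_k$. By (5), (9) and (10), the average of $\mathbb E[\mathbf 1_{\mathcal E_1}|r_k|^2]$ over $k$ is at most $C\gamma^2$.

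The body $D_k$ depends only on the inputs and earlier labels. Theorem 5.2 therefore gives

$$\mathbb E\big[\mathbf 1_{\mathcal E_1}h_{D_k}(\pm\eta_k)\big]\le C\sigma\gamma\omega\bar L\le C\gamma^2 .$$

Also $B^2/K\le\gamma^2$. Since $H\ge0$ and the two runs agree in law on $\mathcal E$, the actual run satisfies

$$\frac1K\sum_k\mathbb E\big[\mathbf 1_{\mathcal E}H_{D_k}(e_k)\big]\le C\gamma^2 .$$

Off $\mathcal E$, use $H_{D_k}(e_k)\le\frac12|e_k|^2\le|\rho_k|^2+4B^2$. This contributes at most $\kappa+4B^2/n\le C\gamma^2$.

Finally, in the actual run $\theta_k$ is independent of $Y_k$, because the noise is generated block by block. Theorem 5.1 gives $\gamma\,\mathbb E\,\mathrm{Reg}_X(v_{\theta_k})\le\gamma^2+\mathbb E\,H_{D_k}(e_k)$. Averaging over $k$ completes the proof. $\square$

### A.4 Proof of Theorem 5.4

We may assume $B^2\omega\le\sqrt n/4$, since otherwise the bound is trivial. Put $K=\lceil B^2\omega\sqrt n\rceil\le n/2$ and $\sigma=B/\sqrt K$. From the first $K$ observations draw inputs $Y_k$, now giving the time $T_k$ the density $L_t/\bar L$.

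Write $\bar A_v=A_v/L_t$, so that $\mathrm w(\bar A_v)\le C\omega$. Use $H_{2\gamma A}\le2\gamma h_A$ in Theorem 5.1 and let $\gamma\downarrow0$. For every fixed $v$ in the class, this gives

$$\mathbb E\,\mathrm{Reg}_X(v)\le2\bar L\;\mathbb E\,h_{\bar A_v(Y_1)}\big(u(Y_1)-v(Y_1)\big).\tag{11}$$

**Codebooks.** By (F3), each body $\bar A$ has unit vectors $a_1,a_2,\dots$ with the following property. Whenever $\varrho:=h_{\bar A}(e)/(C_1\omega)$ is positive, some $l$ satisfies

$$\langle a_l,e\rangle\ge\varrho\sqrt{\log(l+2)}.\tag{12}$$

Here $C_1$ is absolute. To make the choice measurable, apply (F3) to the first rational polytope, in a fixed enumeration, that contains $\bar A$ and has width at most $2C\omega$.

**The learner.** A *transcript* is a sequence of integer pairs $(j_k,l_k)_{k\le K}$ with $j_k\ge0$, $1\le l_k\le e^{j_k^2}$ and $\sum_kj_k^2\le2K$. It defines a run

$$\theta_k=\arg\max_{\theta\in\Theta}\Big\{\tfrac12\sum_{i<k}\langle g_i,\Phi_i\theta\rangle-\Omega(\theta)\Big\},\qquad g_k=\sigma j_k\,a_{l_k},$$

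where $a_{l_k}$ comes from the codebook of $\bar A_{v_{\theta_k}}(Y_k)$. The number of transcripts is at most

$$e^{4K}\Big(\sum_{j\ge0}e^{j^2}e^{-2j^2}\Big)^K\le e^{4K}(1.4)^K .$$

All runs together therefore contain at most $e^{5K}$ iterates. The learner returns the iterate whose decisions have the least empirical loss on the remaining observations.

Subtracting the loss of a fixed decision puts all losses in $[-1,1]$. By Hoeffding's maximal inequality, the selection adds at most $\sqrt{20K/n}$ to the expected regret of the best iterate.

**A good transcript.** Build a run step by step, using $e_k=\Phi_k(\theta^\circ-\theta_k)$ and the corresponding value $\varrho_k$.

- If $\varrho_k\le2\sigma$, take $(j_k,l_k)=(0,1)$.
- Otherwise take $l_k$ from (12) and $j_k=\lfloor\langle a_{l_k},e_k\rangle/\sigma\rfloor$.

In the second case $j_k\ge\langle a_{l_k},e_k\rangle/(2\sigma)$, so $j_k^2\ge\log(l_k+2)$ and $\varrho_k\le2\sigma j_k$. In both cases $\langle g_k,e_k\rangle\ge|g_k|^2$.

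The run is dual averaging with step $\frac12$, and $\Phi_k^\top g_k$ has dual norm at most $|g_k|$. Its regret against $\theta^\circ$ is thus at most $2\Omega(\theta^\circ)+\frac14\sum_k|g_k|^2$ [31], which gives (7). Hence $\frac34\sigma^2\sum_kj_k^2\le B^2$, that is, $\sum_kj_k^2\le4K/3$. The sequence is a valid transcript, and

$$\frac1K\sum_k\varrho_k\le\frac{2\sigma}K\sum_k(1+j_k^2)\le5\sigma .$$

In this run $\theta_k$ is independent of $Y_k$. By (11), its iterates have average expected regret at most $C\bar L\omega\sigma$. The learner's expected regret is therefore at most

$$\frac{CB^2\omega}{\sqrt K}+\sqrt{\frac{20K}n}\le CB\sqrt\omega\,n^{-1/4}.\qquad\square$$

### A.5 Proof of Theorem 5.5

Let $d=\max\{1,\lfloor(\frac14\log m)^2\rfloor\}$, so that $\sqrt d\ge c\,\omega$. For $U\subseteq[d]$, let $\chi_U(y)=\prod_{l\in U}y_l$ on $\{\pm1\}^d$.

**A sparse bounded function.** Following Bourgain [19], we construct $F$ with $|F|\le3$ and at most $m$ nonzero Fourier coefficients, of the form

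$$F(y)=d^{-1/2}\sum_ly_l+(\text{terms of degree at least }3).$$

For $d=1$, take $F(y)=y$. Otherwise start from $F_0(y)=\mathrm{Im}\prod_l(1+\mathrm i\,y_l/\sqrt d)$. It has the required form, it is bounded by $\sqrt e$, and its absolute Fourier coefficients sum to at most $e^{\sqrt d}$.

Replace its part of degree at least three, if nonzero, by an unbiased average of $\lceil3d\,e^{2\sqrt d}\rceil$ signed and rescaled characters. Sample them independently, in proportion to the absolute coefficients. By Hoeffding's inequality, the error exceeds one somewhere on the cube with probability at most $2^{d+1}e^{-3d/2}<1$. Some realization therefore has $|F|\le\sqrt e+1<3$. It uses at most $5d\,e^{2\sqrt d}\le e^{4\sqrt d}\le m$ characters.

**The instance.** Let $\mathcal U$ be the set of characters of $F$. Define

$$\mathcal Z=\Big\{z\in\mathbb R^{\mathcal U}:\Big\|\sum_Uz_U\chi_U\Big\|_\infty\le\tfrac12\Big\},\qquad \ell(z,s)=-\sum_Uz_U\,\chi_U(\operatorname{sign}s),$$

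padding with zero coordinates if $|\mathcal U|<m$. Assumption 3.1 holds, and $|z|\le\frac12$ on $\mathcal Z$ by Parseval's identity.

Put $\varepsilon=\min\{\frac15,(B^2d/72n)^{1/4}\}$ and $J=\lfloor B^2/\varepsilon^2\rfloor$. Let $X$ be uniform on $[J]$. Draw $a_1,\dots,a_J$ independently and uniformly from $\{\pm1\}^d$, and set

$$q_x^\star=\mathcal N(\varepsilon a_x/\sqrt d,\ I).$$

The true drift is the constant $\varepsilon a_x/\sqrt d$. It lies in the Euclidean class in which $\Phi$ selects block $x$ of $\theta\in\mathbb R^{Jd}$, because $J\varepsilon^2\le B^2$.

**The risks.** Given $X=x$, the signs of $S$ are independent with means $\alpha a_{x,l}$, where

$$\alpha=\mathbb P(|\xi_1|\le\varepsilon/\sqrt d)\in\big[\tfrac23\varepsilon/\sqrt d,\ \varepsilon/\sqrt d\big].$$

Since $\sum_{|U|\ge3}\alpha^{2|U|}\le\sum_{r\ge3}\varepsilon^{2r}/r!\le\varepsilon^6/4$, Cauchy–Schwarz gives

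$$\Big|R_x(z;q_x^\star)+\alpha\sum_la_{x,l}\,z_{\{l\}}\Big|\le\frac{\varepsilon^3}4\qquad(z\in\mathcal Z).\tag{13}$$

The coefficient vector of $y\mapsto F(a_{x,1}y_1,\dots,a_{x,d}y_d)/6$ is feasible. The optimal risk is therefore at most $-\alpha\sqrt d/6+\varepsilon^3/4$.

**The learner's risk.** Let $\mathcal D$ denote the data and the learner's randomness. On average, context $x$ appears $n/J$ times. The Gaussian channel bound gives $I(a_{x,l};\mathcal D)\le n\varepsilon^2/(2Jd)$. By Pinsker's inequality and $J\ge B^2/(2\varepsilon^2)$,

$$\mathbb E\big(\mathbb E[a_{x,l}\mid\mathcal D]\big)^2\le\frac{n\varepsilon^2}{Jd}\le\frac1{36}.$$

Since the learner's decision has $|\hat z|\le\frac12$, it follows that $\mathbb E\sum_la_{x,l}\hat z_{\{l\}}\le\sqrt d/12$. By (13), its regret averaged over the signs is at least

$$\frac{\alpha\sqrt d}{12}-\frac{\varepsilon^3}2\ge\frac\varepsilon{18}-\frac\varepsilon{50}\ge\frac\varepsilon{30}.$$

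Some fixed choice of signs gives at least this regret. $\square$

### A.6 Proof of Theorem 6.1

For the linear interpolation with a standard Gaussian base, the flow-matching field of $\mathcal N(\theta,I)$ is $a_ts+c_t\theta$, where

$$a_t=\frac{2t-1}{t^2+(1-t)^2},\qquad c_t=\frac{1-t}{t^2+(1-t)^2}.$$

For an endpoint $S^i$ and base draw $\xi^i$, the regression residual is $c_t(\theta-S^i)+(1+(1-t)a_t)\xi^i$. Every objective in the theorem is therefore an isotropic quadratic in $\theta$. Its minimizer has the form $\widehat\theta=Mp$, where $M$ is the $d\times2n$ matrix with columns $S^i$ and $\xi^i$, and $p\in\mathbb R^{2n}$.

Write $s=(s_1,s_\perp)$ and $D=d-1$. Take $\mathcal Z=[0,1]$ and

$$\ell(z,s)=z\big(\tfrac34-\mathbf 1_E(s)\big),\qquad E=\{s_1>0,\ |s_\perp|^2\le D+10\sqrt D\}.$$

Independence and Chebyshev's inequality give $q^\star(E)\ge0.977\cdot0.98>0.95$. Any generator that gives $E$ probability below $3/4$ chooses $z=0$ and has regret above $1/5$.

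Suppose $\mathcal N(\widehat\theta,I)$ gives $E$ probability at least $3/4$. Then $\widehat\theta_1\ge0.67$. Moreover, $\nu=|\widehat\theta_\perp|^2$ is below $20\sqrt D$. Otherwise, Chebyshev's inequality would bound the probability of the norm condition by $4(2D+4\nu)/\nu^2<3/4$.

The first row of $M$ has expected squared norm $6n$, so its squared norm is at most $24n$ with probability at least $3/4$. The remaining rows form a standard Gaussian matrix. With probability at least $1-e^{-2}$, its least singular value is at least $\sqrt D-\sqrt{2n}-2\ge\sqrt D/2$ [32].

With probability above $0.6$ both bounds hold. On that event, for every $p$ with $\nu<20\sqrt D$,

$$\widehat\theta_1^{\,2}\le24n|p|^2\le\frac{96\,n\nu}D<\frac{1920\,n}{\sqrt D}\le0.384<0.67^2 .$$

The generator thus gives $E$ probability below $3/4$, and the expected regret exceeds $0.12$. $\square$

## B Limitations

The upper bounds concern the stochastic sampler and convex losses. We make no claim for the deterministic sampler. Expectations under the model and path integrals are treated as exact, and we have not analyzed their discretization or run experiments. The learner of Theorem 5.4 examines exponentially many candidates.

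The norm bound is a real restriction. Under correct specification it places each conditional law within relative entropy $B^2/2$ of the base law, as when adapting a pretrained flow. If $B$ grows with $d$, so do our bounds. The upper and lower bounds differ by a factor $\sqrt B$. Finally, the term $\kappa$ in Theorem 5.3 measures approximation error in all directions, although Theorem 5.1 needs only the adjoint ones.
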